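# A Bernstein–von Mises theorem for distributionally robust neural posterior estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust neural posterior estimation (DRO-NPE) minimises the worst-case log loss over a Wasserstein ball of joint laws of parameters and data. Its target is therefore no longer the Bayesian posterior, and we ask what it is. For data sets of $N$ independent observations and a radius of order $N^{-1/2}$, we prove that every near-minimiser of the exact objective is asymptotically Gaussian in total variation. The likelihood need not be regular: the theorem covers models whose Bayesian posterior is non-Gaussian and contracts at rate $1/N$. We identify the centre and covariance of the limit, and show that the centre is generally not the maximum likelihood estimator. The resulting credible regions have asymptotic frequentist coverage above nominal at every level, and they keep nominal coverage under an explicit amount of systematic measurement error.

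## 1 Introduction

Simulation-based inference fits scientific models that can be sampled but whose likelihood cannot be evaluated (Cranmer et al., 2020). Neural posterior estimation (NPE; Papamakarios and Murray, 2016) does so by training a conditional density on simulated parameter–data pairs. Since the result can be overconfident (Hermans et al., 2022), Laplante et al. (2026) introduced DRO-NPE, which trains against the worst joint law in a Wasserstein ball. They bound its population loss, miscoverage and miscalibration, and observe conservative posteriors in experiments.

These guarantees do not say which distribution DRO-NPE is trying to learn. Standard NPE targets the Bayesian posterior, whose shape in large samples is given by the Bernstein–von Mises (BvM) theorem. It is tempting to expect that robust training gives the same Gaussian with a larger covariance. We show that this is usually false.

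Several lines of work bear on the question. Wasserstein-robust estimation has been solved for Gaussian nominal laws, under both log loss and squared loss (Nguyen et al., 2022, 2023). Chao and Dobriban (2023) allow coordinated perturbations of a whole sample, and show that the sample mean is minimax in location models with unknown noise. Glöckler et al. (2023) study adversarial attacks on amortised posteriors and propose a regulariser against them. Closest to our limit problem, García Trillos et al. (2025) develop a theory of the infinitesimal sensitivity of point estimators, and Jaffe et al. (2026) study its optimal trade-off with variance through Hellinger–Kantorovich geometry. BvM theorems are known for generalised posteriors (Miller, 2021), including a distributionally robust one (arXiv:2612.18049). Those posteriors are built from the observed data and a fixed loss. DRO-NPE instead solves a single game over all conditional densities and all data sets, and offers no formula to expand. To our knowledge, its large-sample form has not been determined.

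In this paper, we determine it. Consider, for example, $N$ draws from the uniform distribution on $[\theta-1,\theta+1]$. The Bayesian posterior depends only on the two extreme observations and has width of order $1/N$. DRO-NPE is instead asymptotically Gaussian, has width of order $N^{-1/2}$, and is centred at the soft midrange
$$T_\gamma(x)=\frac1{2\gamma}\log\frac{\sum_i e^{\gamma x_i}}{\sum_i e^{-\gamma x_i}},$$
where $\gamma$ is determined by the radius.

We make four contributions. First, we introduce and solve a one-observation variational problem that describes the limit (Section 3). Second, we prove the BvM theorem and find the optimal robust loss up to $o(1)$ (Theorem 4.1). Third, we deduce coverage guarantees and characterise when the Bayesian centre is preserved (Theorem 4.2 and Proposition 4.4). Finally, we work out examples, one of which separates the exact objective from its gradient-penalty approximation (Section 5).

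## 2 Background

We write $Pf=\int f\,dP$, and $\mathsf n_A$ for the density of $\mathcal N(0,A)$. For $A\succ0$, let $|a|_A^2:=a^\top A^{-1}a=\sup_\xi(2\xi\cdot a-\xi^\top A\xi)$. The second expression gives
$$|a+r|^2_{A+B}\le |a|_A^2+|r|_B^2. \tag{1}$$

**The simulator.** The prior $\Pi$ has a Lebesgue density and is supported in a compact set $\Theta\subset\mathbb R^d$. Given $\theta$, the data $x=(x_1,\dots,x_N)$ are i.i.d. from a law $P_\theta$ on $\mathbb R^k$ with finite second moment. Let $\mathbb P_N$ be the law of $z=(\theta,x)$. We write $\mathbb E$ for its expectation, and $\mathbb P_\theta,\mathbb E_\theta$ when conditioning on $\theta$. Test functions are elements of $\mathcal T:=\mathbb R+C_c^\infty(\mathbb R^k)$.

**Assumption 2.1.**

1. On an open neighbourhood of $\Theta$, $W_2(P_\theta,P_{\theta'})\le C_0|\theta-\theta'|$, and $\theta\mapsto P_\theta\varphi$ is $C^1$ for every $\varphi\in\mathcal T$. Its gradient is denoted by $\dot P_\theta\varphi$.
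2. The map $\theta\mapsto P_\theta$ is injective on $\Theta$, and $\{\dot P_\theta\varphi:\varphi\in\mathcal T\}=\mathbb R^d$ for every $\theta\in\Theta$.
3. Each $P_\theta$ has a lower semicontinuous density $p_\theta$.

This assumption is in force throughout. Its first part holds for a simulator $x_i=g(\theta,\omega_i)$ that is $C^1$ in $\theta$ on a convex neighbourhood of $\Theta$, with a square-integrable bound on the derivative. The density may jump, its support may move with $\theta$, and the Fisher information may be infinite.

**The DRO-NPE objective.** Let $\mathcal Q_N$ be the set of conditional densities $q(\theta\mid x)$ on $\mathbb R^d$ such that $\log q$ is continuous in $z$ with at most quadratic growth. It contains the normalising flows analysed by Laplante et al. (2026). We use the norm
$$\|z\|^2:=|\theta|^2+\frac1N\sum_{i=1}^N|x_i|^2,$$
which amounts to applying their method to $(\theta,x/\sqrt N)$. Shifting the parameter then costs as much as shifting every observation. Other relative weights correspond to a change of units.

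For fixed $\varepsilon>0$, the exact objective at the $N^{-1/2}$ scale is
$$\mathcal R_N(q):=\sup\Big\{\mathbb E_{\tilde P}[-\log q(\theta\mid x)]:W_2(\tilde P,\mathbb P_N)\le\varepsilon/\sqrt N\Big\}.$$
The observations need not be independent under $\tilde P$. We call a sequence $q_N\in\mathcal Q_N$ *near-optimal* if $\mathcal R_N(q_N)-\inf_{\mathcal Q_N}\mathcal R_N\to0$. Balls centred at finitely many simulations are treated in Corollary 4.3.

Strong duality (Gao and Kleywegt, 2023, Theorem 1) states that
$$\mathcal R_N(q)+\frac d2\log N=\inf_{\tau>0}\Big\{\frac{\varepsilon^2}{2\tau}+\mathbb E F^{q,\tau}\Big\}, \tag{2}$$
where
$$F^{q,\tau}(z):=\sup_{z'}\Big\{-\log\big(N^{-d/2}q(\theta'\mid x')\big)-\frac N{2\tau}\|z-z'\|^2\Big\}.$$
The zero multiplier can be omitted because $-\log q$ is unbounded above. We will repeatedly use
$$N^{-d/2}q(\theta'\mid x')\ge\exp\Big(-F^{q,\tau}(z)-\frac N{2\tau}\|z-z'\|^2\Big),\qquad F^{q,\tau}\ge\frac d2\log(2\pi\tau). \tag{3}$$
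The second inequality follows by integrating the first over $\theta'$ with $x'=x$.

**Credible regions.** The highest density region $R^q_\alpha(x)$ is $\{\theta:q(\theta\mid x)\ge t\}$, where $t$ is the largest threshold for which this set has $q$-mass at least $1-\alpha$.

## 3 A variance–sensitivity perspective on the robust objective

Let $\mathcal H_\theta$ be the completion of the $P_\theta$-centred test functions in the norm $(P_\theta\varphi^2+P_\theta|\nabla\varphi|^2)^{1/2}$. The set $\{p_\theta>0\}$ is open, and $p_\theta$ is bounded below on its compact subsets. Elements of $\mathcal H_\theta$ are therefore weakly differentiable functions on this set, and are determined by their values.

A Taylor expansion along an optimal coupling gives
$$|h\cdot\dot P_\theta\varphi|\le C_0|h|\,(P_\theta|\nabla\varphi|^2)^{1/2},$$
so $\dot P_\theta$ extends continuously to $\mathcal H_\theta$.

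**Definition 3.1 (Influence functions).** An influence function at $\theta$ is a $\psi\in\mathcal H_\theta^d$ whose matrix $\dot P_\theta\psi$, with columns $\dot P_\theta\psi_j$, equals $I$. Writing $\nabla\psi$ for its $d\times k$ Jacobian, its variance and sensitivity are
$$V:=P_\theta[\psi\psi^\top],\qquad S:=I+P_\theta[\nabla\psi\nabla\psi^\top].$$

To motivate the next definition, take $q=\mathcal N(\hat\theta,\Sigma/N)$, where $\hat\theta$ has influence function $\psi$. The error $u=\sqrt N(\hat\theta-\theta)$ has covariance about $V$. Shifting it by $r$ costs the adversary about $|r|_S^2/(2\tau)$, where the identity in $S$ accounts for moving $\theta$. By (1), the worst-case quadratic loss net of this cost is at most $|u|_\Gamma^2/2$, with $\Gamma=\Sigma-\tau S$. This suggests minimising
$$J_\theta(\psi,\Gamma;\tau):=\tfrac12\log\det(2\pi\Sigma)+\tfrac12\operatorname{tr}(\Gamma^{-1}V),\qquad \Sigma:=\Gamma+\tau S,$$
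over influence functions $\psi$ and matrices $\Gamma\succ0$. Let $J^\star_\theta(\tau)$ be the infimum, and put $\bar J(\tau):=\int J_\theta^\star(\tau)\,d\Pi$.

**Proposition 3.2.**

*(a) For each $\theta\in\Theta$ and $\tau>0$ there is a unique minimiser. It is the only pair $(\psi,\Gamma)$ satisfying*
$$V=\Gamma\Sigma^{-1}\Gamma, \tag{4}$$
$$\Gamma^{-1}P_\theta[\psi\varphi]+\tau\Sigma^{-1}P_\theta[\nabla\psi\nabla\varphi]=(I-\tau\Sigma^{-1})\dot P_\theta\varphi\qquad\forall\varphi\in\mathcal H_\theta. \tag{5}$$

*(b) For fixed $\tau$, the minimiser has a jointly Borel version, and $J_\theta^\star$, $\Sigma$ and $V$ are bounded on $\Theta$.*

*(c) The function $\tau\mapsto\varepsilon^2/(2\tau)+\bar J(\tau)$ has a unique minimiser $\tau_\star$. It is characterised by $\int\tau^2\operatorname{tr}(\Sigma^{-1}S)\,d\Pi=\varepsilon^2$.*

The proof is in Appendix A. We write $\mathcal M$ for the minimum in (c), and $\psi_\theta,\Gamma_\theta,\Sigma_\theta,V_\theta,S_\theta$ for the solution at $\tau_\star$.

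When $S=I$, (4) is the shrinkage equation of Nguyen et al. (2022). When $d=1$, (5) says that $\psi$ minimises $V+tS$ with $t=\tau\Gamma/\Sigma$. This is the trade-off studied by Jaffe et al. (2026), and we claim no novelty for it. Our result is that the full DRO-NPE game selects this solution, and forces the entire posterior to be the associated Gaussian.

## 4 Asymptotic normality of DRO-NPE

**The limiting posterior.** We allow systematic measurement error at test time. A *distortion* is a jointly Borel family $b_\theta\in L^2(P_\theta;\mathbb R^k)$. It changes the data to $x_i^b:=x_i+N^{-1/2}b_\theta(x_i)$, and we put $\beta_\theta:=P_\theta[\nabla\psi_\theta\, b_\theta]$. Clean data correspond to $b=0$.

**Theorem 4.1.** *As $N\to\infty$,*
$$\inf_{q\in\mathcal Q_N}\mathcal R_N(q)=-\frac d2\log N+\mathcal M+o(1).$$
*Moreover, for every near-optimal sequence $q_N$ and every distortion $b$,*
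$$\mathbb E\,\mathrm{TV}\bigg(q_N(\cdot\mid x^b),\ \mathcal N\Big(\theta+\frac1N\sum_{i=1}^N\psi_\theta(x_i)+\frac{\beta_\theta}{\sqrt N},\ \frac{\Sigma_\theta}N\Big)\bigg)\longrightarrow0.$$

The proof is in Appendix B. No Gaussian form or permutation invariance is imposed on $q_N$. The theorem holds in non-regular models, where Bayesian posteriors typically have no Gaussian limit (Ghosal et al., 1995). It also holds when $x^b$ is impossible under every parameter value. The prior affects the limit through the single number $\tau_\star$, because the adversary shares one budget across all $\theta$.

The main step is a lower bound for arbitrary $q$. Equation (5) identifies small displacements of the observations that are equivalent to a parameter shift followed by a reweighting. Inserting these displacements in (3) and using $\int q\,d\theta=1$ determines $F^{q,\tau}$ asymptotically. A second use of (3) bounds $q$ from below by a Gaussian density, and normalisation leaves no mass for anything else.

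**Coverage.** Total variation convergence does not decide whether the single point $\theta$ lies in a highest density region. The pointwise lower bound just described does. Let $\chi^2$ be the $(1-\alpha)$-quantile of the $\chi^2_d$ distribution, and let $\rho_\theta\in(0,1)$ be the smallest eigenvalue of $\tau_\star\Sigma_\theta^{-1}S_\theta$.

**Theorem 4.2.** *Fix $\alpha\in(0,1)$, a distortion $b$ and a near-optimal sequence $q_N$. Put*
$$c_\theta:=\Pr\big(|U+\beta_\theta|^2_{\Sigma_\theta}\le\chi^2\big),\qquad U\sim\mathcal N(0,V_\theta).$$
*Then, for every $\eta>0$,*
$$\Pi\Big\{\theta:\ \mathbb P_\theta\big(\theta\in R_\alpha^{q_N}(x^b)\big)<c_\theta-\eta\Big\}\longrightarrow0.$$
*If $b=0$, then $c_\theta\ge\Pr\big(\chi_d^2\le\chi^2/(1-\rho_\theta)^2\big)>1-\alpha$. If $P_\theta|b_\theta|^2\le\tau_\star\rho_\theta\chi^2$, then $c_\theta\ge1-\alpha$.*

The guarantee is conditional on $\theta$, so it implies the corresponding bound on expected coverage. This and the remaining results are proved in Appendix C.

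**Finite simulation budgets.** The near-optimal estimators in Appendix B.1 use mean-pooled features and a Gaussian output, mixed with a standard Gaussian of weight $1/N$. A standard concentration argument for the dual objective (see, e.g., Sinha et al., 2018) transfers our results to estimators trained on $n$ simulations.

**Corollary 4.3.** *Let $\mathcal F_N\subset\mathcal Q_N$ be finite classes that contain a near-optimal sequence and whose members satisfy $q(\cdot\mid x)\ge\mathsf n_I/N$. Let $\hat q_N$ minimise the robust objective over $\mathcal F_N$, with the ball centred at the empirical measure of $n$ independent draws from $\mathbb P_N$. If $n\gg(\log N)^2\log(2|\mathcal F_N|)$, then the convergence statements of Theorems 4.1 and 4.2 hold for $\hat q_N$, in probability over the simulations.*

For networks with finite-precision weights, $\log_2|\mathcal F_N|$ is at most the number of stored bits.

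**When robustness only widens the posterior.** Suppose that the model has a score $s\in L^2(P_\theta;\mathbb R^d)$, meaning that $\dot P_\theta\varphi=P_\theta[s\varphi]$ on $\mathcal T$. Let $\mathcal I:=P_\theta[ss^\top]$. Let $\mathsf L$ be the Langevin generator, defined on $\mathcal H_\theta$ by $P_\theta[\varphi\,\mathsf Lf]=-P_\theta[\nabla\varphi\cdot\nabla f]$. Formally, $\mathsf L=\Delta+\nabla\log p_\theta\cdot\nabla$. Then (5) reads
$$\Sigma\Gamma^{-1}\psi-\tau\mathsf L\psi=(\Sigma-\tau I)s. \tag{6}$$
For $d=1$, this gives $\psi\propto(1-t\mathsf L)^{-1}s$. Thus DRO-NPE replaces the score by its resolvent.

**Proposition 4.4.** *We have $V_\theta\succeq\mathcal I^{-1}$. Equality holds if and only if the span of the coordinates of $s$ lies in the domain of $\mathsf L$ and is invariant under $\mathsf L$. For a location family with a score and an everywhere positive density, equality holds if and only if the family is Gaussian.*

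The robust and efficient centres differ, on the scale $N^{-1/2}$, by an asymptotically $\mathcal N(0,V_\theta-\mathcal I^{-1})$ vector. Outside the equality case, no change of covariance in the classical BvM limit can reproduce DRO-NPE.

## 5 Examples

**Location families.** Let $d=k=1$ and $p_\theta=p(\cdot-\theta)$. Proposition 3.2 reduces to
$$P_\theta[\psi\varphi]+tP_\theta[\psi'\varphi']\propto P_\theta[\varphi'],\qquad t=\varepsilon\sqrt{V/S},\qquad\sqrt\Sigma=\sqrt V+\varepsilon\sqrt S.$$
Integration by parts verifies the following solutions, written in terms of $r=x_i-\theta$.

| Noise | $\psi(r)$ | Relation to $t$ |
|---|---|---|
| $\mathcal N(0,1)$ | $r$ | none |
| Laplace | $\frac{1+\gamma}{\gamma}\operatorname{sign}(r)(1-e^{-\gamma\lvert r\rvert})$ | $t\gamma(1+\gamma)=1$ |
| Exponential | $\big(1-(1+\gamma)e^{-\gamma r}\big)/\gamma$ | $t\gamma(1+\gamma)=1$ |
| Uniform on $[-1,1]$ | $\sinh(\gamma r)/\sinh\gamma$ | $t\gamma^2=1$ |

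In each case $\tau_\star\rho_\theta=\varepsilon^2$. A 95% region therefore remains asymptotically valid under systematic errors of root-mean-square size up to about $1.96\,\varepsilon/\sqrt N$ per observation.

For Gaussian noise, DRO-NPE multiplies the posterior standard deviation by $1+\sqrt2\varepsilon$. For uniform noise, $\psi$ is the influence function of $T_\gamma$, by the delta method. As $\varepsilon\to0$, we have $\gamma^{-2}=t\le\varepsilon$, $V\sim1/(2\gamma)$ and $S\sim\gamma/2$. Hence $\gamma\sim1/\varepsilon$ and $\Sigma\sim4V\sim2\varepsilon$. Even for small $\varepsilon$, the limiting posterior is twice as wide as the sampling distribution of its centre.

**The gradient-penalty objective.** For computation, Laplante et al. (2026) drop a second-order remainder from their upper bound. With $\ell=-\log q$ and our norm, this gives
$$\mathcal S_N(q):=\mathbb E\ell+\frac\varepsilon{\sqrt N}\Big(\mathbb E\Big[|\nabla_\theta\ell|^2+N\sum_i|\nabla_{x_i}\ell|^2\Big]\Big)^{1/2}.$$

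**Proposition 5.1.** *In the uniform location model, the infimum of $\mathcal S_N$ over smooth members of $\mathcal Q_N$ is at most $-\log N+2\log\log N+O(1)$.*

By Theorem 4.1, $\mathcal S_N$ then underestimates $\mathcal R_N$ by at least $(\frac12-o(1))\log N$ at its own near-minimisers. The remainder matters in this regime even though the radius tends to zero. This is consistent with their result, which fixes the dimension and the estimator.

## 6 Conclusion

We identified the large-sample target of exact DRO-NPE. It is Gaussian whether or not the likelihood is regular, it has conservative frequentist coverage, and it generally has a different centre from the Bayesian posterior. Our results concern i.i.d. continuous data and radii of order $N^{-1/2}$, and they give no convergence rate. They also do not describe minimisers of the gradient-penalty objective, which by Proposition 5.1 needs a separate analysis.

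# Appendix

Appendix A treats the limit problem, Appendix B proves Theorem 4.1, and Appendix C proves the remaining results. We omit the subscript $\theta$ when it is fixed.

## A Theory: the limit problem

### A.1 Proof of Proposition 3.2(a)

*Existence.* Influence functions exist by Assumption 2.1(2). Each has $V\succ0$, since $e^\top\psi=0$ implies $e=\dot P(e^\top\psi)=0$.

Because $\Sigma\succeq\tau I$, an upper bound on $J$ bounds $\Sigma$, and hence $\Gamma$ and $S$. It also bounds $\operatorname{tr}V\le\|\Gamma\|\operatorname{tr}(\Gamma^{-1}V)$. A minimising sequence therefore has a subsequence along which $\psi_n$ converges weakly to an influence function $\psi$, and
$$\Gamma_n\to\Gamma,\qquad V_n\to\bar V\succeq V(\psi),\qquad S_n\to\bar S\succeq S(\psi).$$
Since $\bar V\succ0$ and $\operatorname{tr}(\Gamma_n^{-1}V_n)$ is bounded, $\Gamma\succ0$. The objective is strictly increasing in $V$ and $S$. Thus $(\psi,\Gamma)$ is a minimiser, $\bar V=V(\psi)$ and $\bar S=S(\psi)$. In particular, the convergence is strong.

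*Stationarity.* Differentiating in $\Gamma$ gives (4). Perturbing $\psi$ by $e\varphi$, where $e\in\mathbb R^d$ and $\dot P\varphi=0$, shows that the left side of (5) vanishes for such $\varphi$. For general $\varphi$, apply this to $\varphi-\psi^\top\dot P\varphi$ and use
$$\Gamma^{-1}V+\tau\Sigma^{-1}(S-I)=I-\tau\Sigma^{-1}.$$

*Sufficiency and uniqueness.* Suppose that $(\psi,\Gamma)$ satisfies (4) and (5) at $\tau$. Put
$$\xi:=\Gamma^{-1}\psi,\qquad \mathsf c:=\tau^2\operatorname{tr}(\Sigma^{-1}S).$$
Then $P[\xi\xi^\top]=\Sigma^{-1}$ and $2J(\psi,\Gamma;\tau)=\log\det(2\pi\Sigma)+d-\mathsf c/\tau$.

Let $(\psi',\Gamma')$ be any competitor at any $\tau'>0$, and define
$$S_\times:=I+P[\nabla\psi'\nabla\psi^\top],\qquad e:=\psi'+\tau S_\times\xi-\Sigma\xi.$$
Testing (5) against the coordinates of $\psi'$ gives $P[\xi e^\top]=0$. The block matrix with diagonal blocks $S',S$ and off-diagonal block $S_\times$ is a Gram matrix, so $S_\times^\top S'^{-1}S_\times\preceq S$. By (1),
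$$\operatorname{tr}(\Sigma'^{-1}\Sigma)+P|e|^2_{\Sigma'}=P|\psi'+\tau S_\times\xi|^2_{\Sigma'}\le\operatorname{tr}(\Gamma'^{-1}V')+\mathsf c/\tau'.$$
Also, $\log\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}\Sigma)\ge\log\det\Sigma+d$, with equality only if $\Sigma'=\Sigma$. Hence
$$J(\psi',\Gamma';\tau')\ge J(\psi,\Gamma;\tau)+\frac{\mathsf c}2\Big(\frac1\tau-\frac1{\tau'}\Big). \tag{7}$$
Equality forces $\Sigma'=\Sigma$ and $e=0$. Then $\psi'$ is a constant matrix times $\psi$, and the constraint $\dot P\psi'=I$ gives $\psi'=\psi$. Taking $\tau'=\tau$ proves (a). It also follows that every minimising sequence converges strongly to the minimiser. ∎

### A.2 Finite feature sets and proof of Proposition 3.2(b)

Choose $\varphi_1,\varphi_2,\dots$ dense in $C_c^\infty(\mathbb R^k)$ for the uniform $C^1$ norm. Put $\Phi_m:=(\varphi_1,\dots,\varphi_m)$ and $\mu_m(\theta):=P_\theta\Phi_m$.

By Assumption 2.1(2) and compactness, the Jacobian $D\mu_m$ is injective throughout $\Theta$ for large $m$. This separates sufficiently close pairs of parameters. The remaining pairs form a compact set and are separated by finitely many further features. Thus, for large $m$ and some $c>0$,
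$$|\mu_m(\theta)-\mu_m(\theta')|\ge c|\theta-\theta'|\qquad\text{on }\Theta. \tag{8}$$

The function $M(\Phi_m-\mu_m(\theta))$ is an influence function exactly when $M\,D\mu_m(\theta)=I$. Minimise $J_\theta$ over these functions, subject to $\|M\|\le m$ and $m^{-1}I\preceq\Gamma\preceq mI$. This is a continuous minimisation over compact sets with closed graph, so it has Borel minimisers $M_m(\theta),\Gamma_m(\theta)$.

For large $m$, the minima are bounded uniformly in $m$ and $\theta$. To see this, take $\Gamma=I$ and the pseudoinverse of one fixed injective $D\mu_{m_0}$, padded with zeros. The minima decrease to $J^\star_\theta(\tau)$, since any influence function can be approximated by centred linear combinations of the features and then renormalised to satisfy the constraint.

By Appendix A.1, these minimisers converge strongly for every $\theta$. Passing to a rapidly convergent subsequence, chosen measurably in $\theta$, gives a jointly Borel limit. The bounds on $\Sigma$ and $V$ follow from the bound on $J_\theta^\star$, as in the existence proof. ∎

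### A.3 Proof of Proposition 3.2(c)

Regard $J_\theta^\star$ as a function of $\lambda=1/(2\tau)$. By (7), it has a supporting line of slope $-\mathsf c$ at every point. If that line touched the graph at another point $\tau'$, the two minimisers would share $\psi$ and $\Sigma$. Equation (4) determines $\Gamma\succ0$ from $V$ and $\Sigma$, so they would share $\Gamma$, and hence $\tau'=\tau$. Thus $J_\theta^\star$ is strictly convex in $\lambda$.

It is differentiable, because the smooth function obtained by freezing $(\psi,\Gamma)$ touches it from above. By (b) and convexity, we may differentiate under the prior integral. Finally, $\bar J(\tau)\ge\frac d2\log(2\pi\tau)$, so the objective in (c) diverges at both ends of $(0,\infty)$. The claim follows. ∎

## B Theory: asymptotic normality

Throughout, $\delta:=N^{-1/2}$.

### B.1 An upper bound

**Lemma B.1.** *For all $\tau,\eta>0$ there are $q_N\in\mathcal Q_N$ with $\limsup_N\mathbb EF^{q_N,\tau}\le\bar J(\tau)+\eta$.*

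*Proof.* Take $m$ large in Appendix A.2 and drop it from the notation. Approximate the Borel minimisers boundedly and $\Pi$-almost everywhere by continuous functions, keeping $m^{-1}I\preceq\Gamma\preceq mI$. Restore the constraint by replacing $M$ with $M+(I-M\,D\mu)(D\mu)^+$. This gives continuous $M(\theta),\Gamma(\theta)$ whose integrated objective is at most $\bar J(\tau)+\eta$. Denote the associated matrices by $S(\theta)$ and $\Sigma(\theta)$.

By (8), uniformly on $\Theta$,
$$\theta'-\theta-M(\theta)\big(\mu(\theta')-\mu(\theta)\big)=o\big(|\mu(\theta')-\mu(\theta)|\big).$$
This is the hypothesis of the $C^1$ extension theorem of Whitney (1934). It provides $G\in C^1(\mathbb R^m;\mathbb R^d)$ with $G(\mu(\theta))=\theta$ and $DG(\mu(\theta))=M(\theta)$. Tietze's theorem, followed by projection onto a compact convex set, gives a bounded continuous $H\succeq\tau I$ with $H(\mu(\theta))=\Sigma(\theta)$. With $\bar\Phi(x):=N^{-1}\sum_i\Phi(x_i)$, define
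$$q_N(\cdot\mid x):=(1-N^{-1})\,\mathcal N\big(G(\bar\Phi(x)),H(\bar\Phi(x))/N\big)+N^{-1}\mathcal N(0,I).$$

Fix $z$ with $\theta\in\Theta$, and write $c:=N\|z-z'\|^2$. The second mixture component shows that, for large $N$, the expression maximised in $F^{q_N,\tau}(z)$ is at most $C\log N-c/(4\tau)$. Hence
$$F^{q_N,\tau}(z)\le C\log N. \tag{9}$$
By the lower bound in (3), the supremum may be restricted to $c\le C'\log N$.

Consider the event that the sample means of $\Phi$ and $\nabla\Phi\nabla\Phi^\top$ are within $N^{-1/4}$ of their expectations. Its complement has probability $O(N^{-1/2})$ and contributes $o(1)$, by (9). All error terms below are uniform on this event and over the remaining $z'$.

Taylor's formula gives
$$\sqrt N\big(\bar\Phi(x')-\mu(\theta)\big)=g_N+\delta\sum_i\nabla\Phi(x_i)(x_i'-x_i)+O(\delta c),$$
where $g_N:=\sqrt N(\bar\Phi(x)-\mu(\theta))$. In particular, $\bar\Phi(x')=\mu(\theta)+o(1)$. Thus $\tilde\Sigma:=H(\bar\Phi(x'))=\Sigma(\theta)+o(1)$. Averaging $DG$ along the segment from $\mu(\theta)$ to $\bar\Phi(x')$ gives $\tilde M=M(\theta)+o(1)$ such that
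$$\sqrt N\big(G(\bar\Phi(x'))-\theta'\big)=a+r,$$
where
$$a=\tilde Mg_N+o(1),\qquad r=\delta\sum_i\tilde M\nabla\Phi(x_i)(x_i'-x_i)-\sqrt N(\theta'-\theta).$$
By Cauchy–Schwarz, $|r|^2_{\tilde S}\le c$, with
$$\tilde S:=I+\frac1N\sum_i\tilde M\nabla\Phi(x_i)\nabla\Phi(x_i)^\top\tilde M^\top=S(\theta)+o(1).$$
Inequality (1) gives $|a+r|^2_{\tilde\Sigma}-c/\tau\le|a|^2_{\tilde\Sigma-\tau\tilde S}$. Therefore
$$F^{q_N,\tau}(z)\le\tfrac12\log\det(2\pi\Sigma(\theta))+\tfrac12|M(\theta)g_N|^2_{\Gamma(\theta)}+o(1)(1+|g_N|^2).$$
Taking expectations proves the lemma. ∎

### B.2 Exchanging displacement for reweighting

Call $(h,f,w)\in\mathbb R^d\times L^2(P_\theta)\times L^2(P_\theta;\mathbb R^k)$ *admissible* at $\theta$ if
$$P_\theta[w\cdot\nabla\varphi]=h\cdot\dot P_\theta\varphi+P_\theta[f\varphi]\qquad\forall\varphi\in\mathcal T. \tag{10}$$
Then $P_\theta f=0$, and (10) extends to $\mathcal H_\theta$. To first order, displacing by $w$ has the same effect as shifting the parameter by $h$ and reweighting by $f$.

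We use two results from Ambrosio et al. (2008).

- *Metric speed* (Theorem 8.3.1 and Proposition 8.4.5). A $W_2$-Lipschitz curve $\nu_r$ solves $\partial_r\nu_r+\operatorname{div}(v_r\nu_r)=0$ for a field $v_r$ in the $L^2(\nu_r)$-closure of gradients of test functions. For almost every $r$, its metric speed equals $\|v_r\|_{L^2(\nu_r)}$.
- *Superposition* (Theorem 8.2.1). If a weakly continuous curve solves this equation with any Borel field satisfying $\iint|v_r|^2d\nu_r\,dr<\infty$, then there is a random absolutely continuous path with $X^r\sim\nu_r$ and $\dot X^r=v_r(X^r)$.

We also use the following fact, which follows by approximating $g$ with Lipschitz functions.

($\ast$) If $A_j,B_j$ have laws at most $2P$ and $A_j-B_j\to0$ in $L^2$, then $g(A_j)-g(B_j)\to0$ in $L^2$ for every $g\in L^2(P)$.

**Lemma B.2.** *For almost every $\theta$ and every admissible $(h,f,w)$, there are centred functions $f_\delta\to f$ in $L^2(P_\theta)$ with $\delta\|f_\delta\|_\infty\to0$, and random vectors $(X,Y,Y')$, such that:*

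1. *$X\sim P_\theta$, $Y\sim(1+\delta f_\delta)P_\theta$, and $Y-X\to0$ in $L^2$;*
2. *given $(X,Y)$, the vector $Y'$ is drawn from the kernel, evaluated at $Y$, of an optimal coupling of $P_\theta$ with $P_{\theta+\delta h}$;*
3. *$(Y'-X)/\delta-w(X)\to0$ in $L^2$.*

*Proof. Step 1: the parameter shift.* By the Riesz theorem, there is a unique $v_h$ in the closure of gradients with $P_\theta[v_h\cdot\nabla\varphi]=h\cdot\dot P_\theta\varphi$. Apply the metric speed result along lines in rational directions. Fubini's theorem and the Lipschitz assumption then give, for almost every $\theta$ and all $h$,
$$W_2(P_\theta,P_{\theta+\delta h})/\delta\to\|v_h\|_{L^2(P_\theta)}.$$
For an optimal coupling $(Y,Y')$, Taylor's formula shows that the expectation of $\delta^{-1}(Y'-Y)\cdot\nabla\varphi(Y)$ tends to $P[v_h\cdot\nabla\varphi]$. By density, the same holds with $v_h$ in place of $\nabla\varphi$. Expanding the square gives
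$$(Y'-Y)/\delta-v_h(Y)\to0\quad\text{in }L^2. \tag{11}$$
This remains true after reweighting $Y$ by a density bounded by 2.

*Step 2: bounded $f$.* The field $w_0:=w-v_h$ satisfies
$$P[w_0\cdot\nabla\varphi]=P[f\varphi]\qquad\forall\varphi\in\mathcal T. \tag{12}$$
For small $r$, the curve $(1+rf)P$ therefore solves the continuity equation with velocity $w_0/(1+rf)$. Take a path $X^r$ from the superposition result, and set $X=X^0$ and $Y=X^\delta$. Since $\|X^r-X^0\|_{L^2}=O(r)$, ($\ast$) gives
$$\frac{Y-X}\delta=\frac1\delta\int_0^\delta\frac{w_0(X^r)}{1+rf(X^r)}\,dr=w_0(X)+o_{L^2}(1).$$
Draw $Y'$ as prescribed. Equation (11), and ($\ast$) applied to $v_h$, give the third property.

*Step 3: general $f$.* By a diagonal argument, it suffices to show that solutions $(f,w_0)$ of (12) with bounded $f$ are dense, in $L^2\times L^2$, among all solutions.

Suppose that $(a,A)\in L^2\times L^2$ satisfies $P[w_0\cdot A]=P[fa]$ for all such bounded solutions. By Hahn–Banach in $L^1\times L^2$, there are test functions with $(\phi_j,\nabla\phi_j)\to(a,A)$ in that space. Let $\sigma_K(t):=K\tanh(t/K)$. Then $\sigma_K(\phi_j)\in\mathcal T$, and
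$$\big(\sigma_K(\phi_j),\nabla\sigma_K(\phi_j)\big)\to\big(\sigma_K(a),\sigma_K'(a)A\big)\quad\text{in }L^2\times L^2.$$
Letting $K\to\infty$ shows that $P[w_0\cdot A]=P[fa]$ for every solution of (12). This proves density. ∎

We next pass to samples of size $N$. Fix $\tau$, evaluate the solution of the limit problem at this $\tau$, and put
$$u_N(\theta,x):=\delta\sum_i\psi_\theta(x_i),\qquad F^\star(\theta,u):=\tfrac12\log\det(2\pi\Sigma_\theta)+\tfrac12|u|^2_{\Gamma_\theta}.$$

To avoid assuming continuity in $\theta$, we use the subsequence device behind the almost-everywhere convolution theorem (van der Vaart, 1998, Section 8.6). For bounded Borel $e$ vanishing outside $\Theta$, continuity of translation gives $e(\theta+\delta h)\to e(\theta)$ in $\Pi\otimes\mathcal N(0,I)$-measure. Along a subsequence, this holds almost everywhere simultaneously for the following functions:

- the indicator $\mathbf 1_\Theta$;
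- the entries of $\Gamma_\theta$ and $\Sigma_\theta$;
- $e_\chi(\theta):=\|\psi_\theta-\chi\|_{L^2(P_\theta)}$, for $\chi\in\{\varphi_1,\varphi_2,\dots\}^d$.

Call $(\theta,h)$ *good* if these convergences hold and Lemma B.2 applies at $\theta$.

**Lemma B.3.** *Let $(\theta,h)$ be good and $(h,f,w)$ admissible. Take $N$ independent copies of the triple in Lemma B.2, with joint law $\mathbb Q$, and let $X,Y,Y'$ now denote the three samples. Define $\Lambda_N:=\prod_i(1+\delta f_\delta(Y_i))$ and $\mathbb Q^0:=\Lambda_N^{-1}\mathbb Q$.*

*Under $\mathbb Q^0$, the sample $Y'$ is i.i.d. from $P_{\theta+\delta h}$ and $\Lambda_N$ is uniformly integrable. The two laws are mutually contiguous. Under either, for every $b\in L^2(P_\theta;\mathbb R^k)$,*
$$\log\Lambda_N=\delta\sum_if(Y_i)-\tfrac12P_\theta f^2+o_P(1), \tag{13}$$
$$\sum_i|Y_i'-X_i-\delta b(X_i)|^2=P_\theta|w-b|^2+o_P(1), \tag{14}$$
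$$u_N(\theta+\delta h,Y')=u_N(\theta,Y)+o_P(1)=u_N(\theta,X)+P_\theta[f\psi_\theta]+o_P(1). \tag{15}$$

*Proof.* Under $\mathbb Q^0$, the pairs $(Y_i,Y_i')$ are independent optimal couplings. Expanding the logarithm gives (13). Thus $\Lambda_N$ has mean one and converges in law to a positive variable with mean one. This gives uniform integrability and mutual contiguity. Equation (14) follows under $\mathbb Q$ from Lemma B.2 and the law of large numbers.

Under $\mathbb Q^0$, the variables $\psi_{\theta+\delta h}(Y_i')-\psi_\theta(Y_i)$ are centred. For every $\chi$, their $L^2$ norm is at most $e_\chi(\theta+\delta h)+e_\chi(\theta)+O_\chi(\delta)$. Since $\inf_\chi e_\chi(\theta)=0$, this norm tends to zero. This proves the first equality in (15).

Under $\mathbb Q$, the variables $\psi_\theta(Y_i)-\psi_\theta(X_i)$ have mean $\delta P_\theta[f_\delta\psi_\theta]$. Their variance tends to zero by ($\ast$). This proves the second equality. ∎

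### B.3 A lower bound and its equality case

**Lemma B.4.** *Let $q_N\in\mathcal Q_N$ and $\tau_N\to\tau\in(0,\infty)$. Put $F_N:=F^{q_N,\tau_N}$ and $F_N^\star:=F^\star(\theta,u_N(\theta,x))$. Then $\liminf_N\mathbb EF_N\ge\bar J(\tau)$. If $\mathbb EF_N\to\bar J(\tau)$, then $F_N-F_N^\star\to0$ in $\mathbb P_N$-probability.*

*Proof.* We first show that, for every $K$,
$$\limsup_N\mathbb E\exp\big(\min(F_N^\star,K)-F_N\big)\le1. \tag{16}$$
It suffices to prove this along a further subsequence of any subsequence. We may therefore assume that almost every $(\theta,h)$ is good.

*Step 1: a weak limit.* By (3), $e^{-F_N}\le C$. Hence the functionals
$$\Xi\mapsto\int\mathbb E_\theta\big[e^{-F_N}\Xi(\theta,u_N)\big]\,d\Pi$$
are uniformly bounded on the separable space $L^1(\Pi;C_0(\mathbb R^d))$. Pass to a subsequence along which they converge. By the central limit theorem, the limit is a positive functional dominated by $C\,\Pi(d\theta)\,\mathsf n_{V_\theta}(u)\,du$. It therefore has a density $\zeta$ with $0\le\zeta\le C$.

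Multiplying $\Xi$ by the prior density and using continuity of translation in $L^1(\mathbb R^d;C_0)$, we obtain, for every fixed $h$,
$$\int\mathbb E_{\theta+\delta h}\big[e^{-F_N}\Xi(\theta,u_N)\big]\,d\Pi\to\iint\zeta(\theta,u)\,\Xi(\theta,u)\,\mathsf n_{V_\theta}(u)\,du\,d\Pi. \tag{17}$$
Here $F_N$ and $u_N$ are evaluated at the parameter $\theta+\delta h$, and the expectation is set to zero if this lies outside $\Theta$.

*Step 2: a pointwise inequality.* Let $\bar q_N(y):=\delta^dq_N(\theta+\delta y\mid x)$, which is a probability density in $y$. Fix a nonnegative $g\in C_c(\mathbb R^d)$ and a Borel set $E\subset\Theta$ on which $\Gamma_\theta^{-1}$ is bounded. Then $V_\theta^{-1}$ and $B_\theta:=(I-\tau\Sigma_\theta^{-1})^{-1}$ are also bounded on $E$.

For good $(\theta,h)$, put
$$y:=B_\theta h,\qquad f:=-y^\top\Gamma^{-1}\psi,\qquad w:=\tau\nabla\psi^\top\Sigma^{-1}y.$$
Taking the inner product of (5) with $y$ shows that $(h,f,w)$ is admissible. By (4),
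$$a:=P[f\psi]=-\Gamma\Sigma^{-1}y,\qquad f=a^\top V^{-1}\psi.$$
Since $y-h=\tau\Sigma^{-1}y$, we also have
$$\kappa_\theta(y):=\exp\Big(-\frac{|y-h|^2+P|w|^2}{2\tau}\Big)=\exp\Big(-\frac\tau2y^\top\Sigma^{-1}S\Sigma^{-1}y\Big).$$

Apply (3) with $z'=(\theta+\delta y,X)$ and $z=(\theta+\delta h,Y')$. Multiply by $g(u_N(\theta,X))$, take the $\mathbb Q$-expectation, and change measure to $\mathbb Q^0$. Lemma B.3 gives
$$\mathbb E_\theta[\bar q_N(y)g(u_N)]\ge\mathbb E_{\theta+\delta h}\Big[e^{-F_N}\kappa_\theta(y)\,g(u_N-a)\frac{\mathsf n_V(u_N-a)}{\mathsf n_V(u_N)}\Big]-o(1). \tag{18}$$

*Step 3: normalisation.* For fixed $h$, the expectation on the right of (18) is bounded uniformly in $N$ and $\theta\in E$. The amount by which it exceeds the left side is therefore bounded and tends to zero for almost every $(\theta,h)$.

Multiply (18) by $\det B_\theta$ and integrate over $E$, using dominated convergence and (17). Then integrate over $h$, using Fatou's lemma. Since $\int\det B_\theta\,\bar q_N(B_\theta h)\,dh=1$, we obtain
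$$\int_E\int g\,\mathsf n_{V}\,du\,d\Pi\ge\int_E\int g(u)\,\mathsf n_V(u)\Big[\int\kappa_\theta(y)\,\zeta(\theta,u-\Gamma\Sigma^{-1}y)\,dy\Big]du\,d\Pi.$$
Varying $E$ and $g$ shows that the bracket is at most 1 for almost every $(\theta,u)$. It is the convolution of a bounded function with a Gaussian kernel, so it is continuous in $u$. Thus, for $\Pi$-almost every $\theta$, the bound also holds at $u=0$.

Now $\Sigma-\Gamma=\tau S$ gives
$$\kappa_\theta(y)=\mathsf n_\Sigma(y)\exp F^\star(\theta,-\Gamma\Sigma^{-1}y).$$
By (4), the map $y\mapsto-\Gamma\Sigma^{-1}y$ sends $\mathcal N(0,\Sigma)$ to $\mathcal N(0,V)$. The bound at $u=0$ therefore reads
$$\int\zeta(\theta,u)\,e^{F^\star(\theta,u)}\,\mathsf n_V(u)\,du\le1.$$
Since $u_N$ is tight, (17) with $h=0$ extends to $\Xi=e^{\min(F^\star,K)}$. This proves (16).

*Step 4: stability.* The variables $F_N^\star$ are bounded below and have mean $\bar J(\tau)$. They converge in law to a variable with the same mean, so they are uniformly integrable. We may assume $\mathbb EF_N<\infty$. With $D:=\min(F_N^\star,K)-F_N$, (16) gives
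$$0\le\mathbb E[e^D-1-D]\le\mathbb EF_N-\bar J(\tau)+\mathbb E(F_N^\star-K)_++o(1).$$
Let $N\to\infty$ and then $K\to\infty$. Both claims follow, because $e^D-1-D$ is bounded away from zero outside each neighbourhood of zero. ∎

### B.4 Proof of Theorem 4.1

*The optimal value.* Let $q_N$ be near-optimal. By Lemma B.1 and (2), we can choose $\tau_N$ attaining the infimum in (2) up to $o(1)$ and satisfying
$$\frac{\varepsilon^2}{2\tau_N}+\mathbb EF_N\le\mathcal M+o(1).$$
The lower bound in (3) confines $\tau_N$ to a compact subset of $(0,\infty)$. By Lemma B.4, every limit point $\tau$ satisfies $\varepsilon^2/(2\tau)+\bar J(\tau)\le\mathcal M$. Hence $\tau_N\to\tau:=\tau_\star$ and $\mathbb EF_N\to\bar J(\tau)$. This proves the first assertion, and Lemma B.4 gives $F_N-F_N^\star\to0$ in probability.

*Localisation.* Translates of the prior converge to it in total variation. Passing to a subsequence, we may therefore assume that almost every $(\theta,h)$ is good and that $F_N-F_N^\star\to0$ in $\mathbb P_{\theta+\delta h}$-probability. Fix a $\theta$ for which this holds for almost every $h$. From now on, let $\bar q_N(y):=\delta^dq_N(\theta+\delta y\mid x^b)$, and fix $y\in\mathbb R^d$.

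For such an $h$ and admissible $(h,f,w)$, apply (3) to $z'=(\theta+\delta y,X^b)$ and $z=(\theta+\delta h,Y')$. Equation (10) gives $P[f\psi]=P[\nabla\psi\,w]-h$. Contiguity, (14) and (15) then yield
$$-\log\bar q_N(y)\le F^\star\big(\theta,u_N+P[\nabla\psi\,w]-h\big)+\frac{|y-h|^2+P|w-b|^2}{2\tau}+o_P(1). \tag{19}$$
Apart from the error term, both sides depend only on $X$. Thus (19) holds under $\mathbb P_\theta$.

*Removing admissibility.* For $j\in C_c^\infty(\{p_\theta>0\};\mathbb R^k)$, the triple
$$\big(h,\ -\operatorname{div}j/p_\theta,\ v_h+j/p_\theta\big)$$
is admissible. The fields $j/p_\theta$ are dense in $L^2(P_\theta;\mathbb R^k)$, since a field orthogonal to all of them vanishes as a distribution on $\{p_\theta>0\}$. Hence (19) holds for a dense set of pairs $(h,w)$. Its right side is continuous in $(h,w)$, locally uniformly in $u_N$, and $u_N$ is tight. It therefore holds for every fixed pair.

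*The Gaussian lower bound.* For $\xi\in\mathbb R^d$, take $h=y-\tau\xi$ and $w=b+\tau\nabla\psi^\top\xi$. Then
$$-\log\bar q_N(y)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac12|u_N+\beta-y+\tau S\xi|_\Gamma^2+\tfrac\tau2\xi^\top S\xi+o_P(1).$$
This holds simultaneously for finitely many $\xi$. By tightness and approximation on finite grids, we may take $\xi=\Sigma^{-1}(y-u_N-\beta)$. The two quadratic terms then sum to $\frac12|y-u_N-\beta|_\Sigma^2$. We have shown that, for every $y$,
$$\bar q_N(y)\ge\mathsf n_\Sigma(y-u_N-\beta)-o_P(1). \tag{20}$$

Both densities integrate to one, so their total variation distance is
$$\int\big(\mathsf n_\Sigma(y-u_N-\beta)-\bar q_N(y)\big)_+\,dy.$$
On bounded sets of $y$, the expected integral tends to zero by (20) and dominated convergence. The remaining part is uniformly small by tightness. Finally, integrate over $\Pi$. Every subsequence has a further subsequence along which the conclusion holds, which proves the theorem. ∎

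## C Theory: consequences

**Proof of Theorem 4.2.** Work along a subsequence and at a $\theta$ as in Appendix B.4. Let $t_0$ be the deterministic highest density threshold of $\mathsf n_\Sigma$, and write $\mathsf n:=\mathsf n_\Sigma(\cdot-u_N-\beta)$. For $t>t'>t_0$, splitting according to whether $\mathsf n>t'$ gives
$$\int_{\{\bar q_N\ge t\}}\bar q_N\le\int_{\{\mathsf n>t'\}}\mathsf n+\Big(1+\frac t{t-t'}\Big)\mathrm{TV}(\bar q_N,\mathsf n).$$
The first term on the right is a constant below $1-\alpha$. Hence the threshold of $\bar q_N$ is at most $t$ with probability tending to one. By (20) at $y=0$, the lower limit of the coverage is at least $\Pr(\mathsf n_\Sigma(U+\beta)>t)$. Letting $t\downarrow t_0$ gives $c_\theta$, and the subsequence argument gives the first assertion.

By (4), we can write $U=\Gamma\Sigma^{-1/2}Z$ with $Z\sim\mathcal N(0,I)$. Since
$$0\prec\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\preceq(1-\rho)I,$$
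we have $|U|_\Sigma\le(1-\rho)|Z|$. This proves the claim for $b=0$. For general $b$, Cauchy–Schwarz gives $|\beta|_S^2\le P|b|^2$, so (1) yields
$$|U+\beta|_\Sigma^2\le(1-\rho)|Z|^2+P|b|^2/\tau_\star.$$
Under the stated bound on $b$, the right side is at most $\chi^2$ whenever $|Z|^2\le\chi^2$. ∎

**Proof of Corollary 4.3.** Duality (2) also holds for the empirical measure. By (3), there is a fixed compact interval outside which both dual objectives exceed $\mathcal M+1$. On this interval, (3) and the proof of (9) give $|F^{q,\tau}|\le C\log N$ for all $q\in\mathcal F_N$ and $\theta\in\Theta$.

Hoeffding's inequality and a union bound show that the empirical and population means of $F^{q,\tau}$ differ by $o_P(1)$, uniformly over $\mathcal F_N$ and any fixed finite grid of $\tau$. Rounding $\tau$ down to the grid does not increase $F^{q,\tau}$, and changes $\varepsilon^2/(2\tau)$ arbitrarily little if the grid is fine. Thus the two objectives, shifted by $\frac d2\log N$ and truncated at $\mathcal M+1$, differ uniformly by $o_P(1)$. It follows that $\mathcal R_N(\hat q_N)-\inf\mathcal R_N\to0$ in probability.

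Theorems 4.1 and 4.2 hold for every near-optimal sequence. They therefore hold uniformly over $\{q:\mathcal R_N(q)\le\inf\mathcal R_N+\eta_N\}$ for any $\eta_N\to0$, which completes the proof. ∎

**Proof of Proposition 4.4.** The matrix $\mathcal I$ is invertible by Assumption 2.1(2). Put $\psi_0:=\mathcal I^{-1}s$. Every influence function satisfies $P[s\psi^\top]=I$, so
$$V-\mathcal I^{-1}=P[(\psi-\psi_0)(\psi-\psi_0)^\top].$$
If equality holds, then $\psi_\theta=\psi_0$, and (6) gives the invariance. Conversely, under invariance, $\psi-\psi_0$ is orthogonal to both $\psi_0$ and $\mathsf L\psi_0$ for every influence function $\psi$. Hence $\psi_0$ minimises both $V$ and $S$, and uniqueness gives $\psi_\theta=\psi_0$.

In a location family, $\dot P\varphi=P\nabla\varphi$. Every influence function therefore satisfies
$$S=2I+P[(\nabla\psi-I)(\nabla\psi-I)^\top],$$
and the centred identity map attains $S=2I$. If $\psi_0$ minimises $S$, then $\nabla\psi_0=I$ on $\mathbb R^d$, so $s$ is affine with slope $\mathcal I$. The distributional identity $\nabla p=-sp$ then forces $p$ to be Gaussian. Conversely, for a Gaussian family, $\psi_0$ is the centred identity map and minimises both $V$ and $S$. ∎

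**Proof of Proposition 5.1.** The statistic $T_N$, that is, $T_\gamma$ with $\gamma=N$, is smooth and within $(\log N)/(2N)$ of the midrange. Its partial derivatives are nonnegative and sum to one. Put $a:=(\log N)^2/N$. Choose a smooth $\sigma\ge0$ that vanishes on $[-2,2]$ and satisfies $|\sigma'|\le1$ and $\sigma(t)\ge|t|-4$. Define
$$q(\theta\mid x):=\frac1{Ca}\exp\Big(-\sigma\Big(\frac{\theta-T_N(x)}a\Big)\Big),\qquad C:=\int e^{-\sigma}.$$
The midrange is within $a$ of $\theta$ except with probability at most $2(1-a)^N\le2e^{-(\log N)^2}$. When it is, the loss equals $\log(Ca)$ and its gradient vanishes. Otherwise, both are bounded by a polynomial in $N$. Hence $\mathcal S_N(q)=\log(Ca)+o(1)$. ∎
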